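# Union of Low-Rank Tensor Spaces: The Exact Threshold for Clustering and Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many partially sampled subtensors are needed to cluster and complete generic data from a union of $K$ tensor spaces. Let the subtensors have size $n_1\times\cdots\times n_{d-1}$, and put $n=\max_i n_i$ and $\delta=\sum_i(n_i-1)$. For polynomially many independent spaces of rank $r$, we prove that $r\delta+1$ subtensors per space, with only $r+1$ random entries each, suffice with high probability, provided that each space receives $(1+\gamma)n\log(nK)$ samples for a fixed $\gamma>0$. We give matching lower bounds. The rank may be as large as $\prod_i n_i-n^{1+\gamma}$. More generally, the spaces may have different ranks and share rank-one components in any pattern, and the threshold is then a condition of Hall type. The number of spaces, their ranks and their overlaps need not be known, and any number of generic outliers is allowed.

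**Keywords:** Union of tensor spaces, clustering with missing data, CP decomposition, unique completability, sharp threshold.

## 1. Introduction

Many data sets are mixtures of a few low-dimensional sources. When most entries are missing and the labels are unknown, the first question is whether the observations determine the sources at all. For a union of $r$-dimensional subspaces of $\mathbb R^N$, Pimentel-Alarcón and Nowak (2016) gave conditions that use about $rN$ columns per subspace. Ashraphijuo and Wang (2020) considered subspaces spanned by rank-one tensors. Their clustering theorem uses $K(r+2)\sum_i n_i$ subtensors per source, each with more than $\max\{6r,27\log n\}$ entries, for ranks $r\le\min_i n_i/6$. They also studied the completion of nested spaces with known labels.

Sharper results are known when there is nothing to cluster. Hamaguchi and Tanigawa (2024) showed that a single generic cubical tensor of constant rank $r$ is determined by $n\log n+(r+o(1))n\log\log n$ random entries. Gesmundo et al. (2025) showed that a point of a variety is determined by one measurement more than the dimension, if the measurements are generic in an irreducible nondegenerate family. Entries do not form such a family.

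In this paper we show that the parameter count plus one is attained by random entries, without labels, and at almost all ranks. One theorem covers both the clustering problem and the nested completion problem. The results are information-theoretic and concern noiseless data.

The proof borrows several ideas. Recovering labels from the dependencies among generic measurements comes from unlabeled rigidity (Gortler et al., 2019; Garamvölgyi et al., 2022). Our comparison of two decompositions is an instance of Schur's lemma for stable quiver representations (King, 1994). Following the growth of a random span is a standard method for sampling in matroids (Karger, 1998).

Section 2 collects the tools, and Section 3 states the problem and summarizes the results. Sections 4 and 5 contain the deterministic and probabilistic analyses. Section 6 lists what remains open.

## 2. Preliminaries

Let $d\ge3$, $m=d-1$ and $n_1,\dots,n_m\ge2$. We regard a subtensor as a column indexed by $\mathcal X=[n_1]\times\cdots\times[n_m]$. Put
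$$N=|\mathcal X|,\qquad n=\max_i n_i,\qquad \delta=\sum_{i=1}^m(n_i-1),$$
so that $n\le\delta\le mn$. A *slice* is a set $\{x\in\mathcal X:x_i=y\}$.

**Definition 1** *A structured column is a nonzero vector $\mathbf u(x)=\mathbf a_1(x_1)\cdots\mathbf a_m(x_m)$. A tensor space of rank at most $r$ is the span of $r$ structured columns, called its atoms. Atoms $\mathbf u_1,\dots,\mathbf u_r$ are generic if their factors satisfy $\mathbf a_i^s(1)=1$ and the other $r\delta$ entries of the factors are algebraically independent over $\mathbb Q$.*

We use four known facts.

**(F1)** If $Y$ is an irreducible nondegenerate complex projective variety of codimension at least $r$, then the span of $r$ general points of $Y$ meets $Y$ only in those points (Chiantini and Ciliberto, 2002, Proposition 2.6).

**(F2)** Let $(\Gamma_j)_{j\in J}$ be a finite family of nonempty subsets of a finite-dimensional vector space. The largest dimension spanned by a choice of vectors $v_j\in\Gamma_j$ is $\min_{J'\subseteq J}\{|J\setminus J'|+\dim\operatorname{span}\bigcup_{j\in J'}\Gamma_j\}$. This is the defect form of Rado's theorem (Oxley, 2011, Section 11.2).

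**(F3)** Let $\mathbb L$ be a finitely generated extension of $\mathbb Q$, with Kähler differential $\partial$. The transcendence degree of a subset of $\mathbb L$ equals the dimension of the $\mathbb L$-span of its differentials (Eisenbud, 1995, Theorem 16.14).

**(F4)** The degrees of the irreducible components of a linear section of a projective variety $Y$ sum to at most $\deg Y$ (Fulton, 1998, Example 12.3.1). The Segre variety of structured columns has dimension $\delta$ and degree $\delta!/\prod_i(n_i-1)!\le m^\delta$.

**Lemma 2** *Let $\mathbf u_1,\dots,\mathbf u_r$ be generic and let $Z\subseteq\mathcal X$.*

*(i) If $Q\subseteq\mathbb R^Z$ is a subspace defined over $\mathbb Q(\mathbf u_1)$, then $Q$ and $\mathbf u_2|_Z,\dots,\mathbf u_r|_Z$ span a space of dimension $\min\{|Z|,\dim Q+r-1\}$. In particular, the $r$ vectors $\mathbf u_s|_Z$ are independent when $|Z|\ge r$.*

*(ii) If $|Z|>r+\delta$ and a complex structured column $\mathbf z$ satisfies $\mathbf z|_Z\in\operatorname{span}_{\mathbb C}\{\mathbf u_s|_Z\}$, then $\mathbf z|_Z$ is a multiple of a single $\mathbf u_s|_Z$.*

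**Proof** The entries of $\mathbf u_s$ are distinct monomials in its parameters. Hence $\mathbf u_s|_Z$ lies in no proper subspace defined over the field of the other atoms. Adding the atoms one at a time gives (i).

For the same reason, the closure of the projection of the Segre variety to $\mathbb P^{|Z|-1}$ is nondegenerate. Its codimension is at least $r$. The exceptional tuples in (F1) lie in a proper closed set defined over $\mathbb Q$, which generic atoms avoid. This gives (ii). ■

## 3. Problem Statement, Main Results and Earlier Approaches

### 3.1. Problem Statement

Let $\mathbf u_1,\dots,\mathbf u_R$ be real generic atoms. Let $S_1,\dots,S_K$ be distinct nonempty sets with union $[R]$, and put $r_k=|S_k|$ and $\mathcal T_k=\operatorname{span}\{\mathbf u_s:s\in S_k\}$. The spaces are *independent* if the $S_k$ are disjoint, and *nested* if they form a chain.

Source $k$ is a set $\mathcal I_k$ of $c_k$ columns. Column $j\in\mathcal I_k$ equals $\sum_{s\in S(j)}\theta_{js}\mathbf u_s$, where $S(j)=S_k$. We observe its restriction $\mathbf y_j$ to a pattern $\omega_j\subseteq\mathcal X$ of size $l_k\ge r_k+1$. There may also be finitely many *outlier* columns, observed on arbitrary nonempty patterns.

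The atom parameters, the coefficients $\theta_{js}$ and the outlier entries are assumed algebraically independent over $\mathbb Q$. This holds almost surely under any joint density. In Section 5, the patterns of the source columns are uniformly random, and independent of each other and of the parameters.

**Definition 3** *An explanation of the data consists of real structured columns $\bar{\mathbf u}_1,\dots,\bar{\mathbf u}_{\bar R}$ and, for each column $j$, one of the following:*

- *a set $\bar S(j)\subseteq[\bar R]$ of size $\bar h_j<|\omega_j|$ such that $\mathbf y_j\in\operatorname{span}\{\bar{\mathbf u}_t|_{\omega_j}:t\in\bar S(j)\}$;*
- *the label "outlier", in which case $\bar h_j=|\omega_j|$.*

*Its parameter count is $\bar P=\delta\bar R+\sum_j\bar h_j$. Write $P$ and $h_j$ for the values of the true explanation. The data are identifiable if the true explanation is the only lexicographic minimizer of $(\bar P,\bar R)$, up to permuting and rescaling atoms.*

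Identifiable data therefore determine $K$, the ranks, the spaces, the labels, the outliers and every missing entry of the source columns.

**Remark 4** Observing more entries of the source columns preserves identifiability. Indeed, an explanation of the larger data restricts to one of the smaller data with no larger count, once columns with too few remaining entries are declared outliers. Our sufficient conditions for identifiability thus apply to independent sampling of the entries at a common rate, conditional on each column of source $k$ having at least $l_k$ samples.

### 3.2. Summary of Results and Main Steps

The central condition is
$$\sum_{k:\,S_k\cap A\ne\emptyset}c_k>\delta|A|\qquad\text{for every nonempty }A\subseteq[R].\tag{1}$$
For independent spaces it reads $c_k\ge r_k\delta+1$. For nested spaces it reads $\sum_{k\ge k_0}c_k>\delta(r_K-r_{k_0-1})$ for every $k_0$, where $r_0=0$.

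The main result, Theorem 14, shows that (1) gives identifiability with high probability under the size conditions of Assumption 1. When $l_k=r_k+1$, condition (1) is also necessary (Theorem 16). The proof has four steps.

1. The constraints that a column places on one atom form a space with an explicit dimension (Lemma 6).
2. If these spaces are well spread, then (1) makes every column redundant (Lemma 9).
3. Redundancy and a regularity property force any minimal explanation to be the true one (Theorem 10).
4. Random patterns are well spread and regular (Lemma 13).

### 3.3. Earlier Matrix and Tensor Analyses

The table compares the requirements for independent spaces of rank $r$ and random patterns. The last row is Corollary 17 in the range $r\ge\sqrt{2\log(nK)}$.

| Analysis | Columns per source | Entries per column | Largest rank |
|---|---|---|---|
| Pimentel-Alarcón and Nowak (2016) | $(r+1)(N-r+1)$ | $>\max\{2r,12\log N\}$ | $N/6$ |
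| Ashraphijuo and Wang (2020) | $K(r+2)\sum_i n_i$ | $>\max\{6r,27\log n\}$ | $\min_i n_i/6$ |
| This paper | $r\delta+1$ | $r+1$ | $N-n^{1+\gamma}$ |

**Remark 5** Theorem 17 of Ashraphijuo and Wang (2020) is phrased as a certificate: a space of the smallest rank $r_1$ that fits $K(r_{\max}+2)\sum_i n_i$ columns is a true space. This needs a correction when the sources are large. Suppose that $l_1\le n/2$ and that $c_1$ is twice the stated number. Some slice meets at most $c_1l_1/n\le c_1/2$ patterns of source 1. Rescaling one atom on that slice by a generic factor gives a false space that fits the remaining columns of the source. Theorem 18 below is a valid certificate, and it applies already at $c_k=r_k\delta+1$.

## 4. Clustering and Completion: Deterministic Analysis

### 4.1. Constraint Spaces

Fix a source with atom set $S$, rank $r$ and $c$ columns. Let $\chi(x)\in\{0,1\}^\delta$ have coordinates $\mathbf 1[x_i=y]$, for $i\in[m]$ and $2\le y\le n_i$. For $Z\subseteq\mathcal X$ and $s\in S$, define
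$$\Lambda(Z)=\{\lambda\in\mathbb R^Z:\lambda^\top\mathbf u_{s'}|_Z=0\ \text{ for all }s'\in S\},\qquad \phi_s(\lambda)=\sum_{x\in Z}\lambda(x)\mathbf u_s(x)\chi(x),$$
$$V_s(Z)=\phi_s(\Lambda(Z)),\qquad D(Z)=\operatorname{span}\{\chi(x)-\chi(x'):x,x'\in Z\}.$$

**Lemma 6** *If $|Z|\ge r$, then $V_s(Z)\subseteq D(Z)$ and*
$$\dim V_s(Z)=\min\{|Z|-r,\ \dim D(Z)\}.$$

**Proof** The inclusion holds because $\sum_x\lambda(x)\mathbf u_s(x)=0$. Let $Q\subseteq\mathbb R^Z$ be spanned by $\mathbf u_s$ and the $\delta$ coordinate functions of $\mathbf u_s\chi$. Then $\dim Q=\dim D(Z)+1$. By Lemma 2(i), adding the other atoms gives a space of dimension $\min\{|Z|,\dim D(Z)+r\}$. Its orthogonal complement is $\Lambda(Z)\cap\ker\phi_s$. Since $\dim\Lambda(Z)=|Z|-r$, the formula follows. ■

Write $\Lambda_j=\Lambda(\omega_j)$ and $V_{js}=V_s(\omega_j)$. By Lemma 6, $V_{js}\ne0$. Let $g(\rho)$ be the largest number of columns of the source whose spaces $V_{js}$ together span at most $\rho$ dimensions. Exchanging two atoms of the source is a field automorphism that preserves each $\Lambda_j$. Hence $g$ does not depend on $s\in S$.

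Call a vector *mixed on $\omega$* if its restriction to $\omega$ is a combination of the source's atoms with at least two nonzero coefficients.

**Definition 7** *The source is $w$-spread if $c\ge w\delta$ and $c-g(\delta-a)>wa$ for $0<a<\delta$. It is regular if:*

*(R1) $g(\rho)+g(\delta-\rho)<c$ for $0<\rho<\delta$;*

*(R2) no complex structured column is mixed on all of its patterns;*

*(R3) the differences $\chi(x)-\chi(x')$, with $x,x'$ in a common pattern of the source, span $\mathbb F_2^\delta$ modulo 2.*

### 4.2. Algebraic Independence

Let $E=E_1\oplus\cdots\oplus E_R$, where $E_s$ is a copy of $\mathbb R^\delta$ in which $\phi_s$ takes its values. For a source column put
$$G_j=\Big\{\sum_{s\in S(j)}\theta_{js}\phi_s(\lambda):\lambda\in\Lambda_j\Big\}\subseteq E.$$
For an outlier put $\Lambda_j=0$ and $G_j=0$. The sampling is *redundant* if $\sum_{j'\ne j}G_{j'}=E$ for every $j$.

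All these spaces can be formed, with the same dimensions, over any finitely generated field $\mathbb L\subseteq\mathbb R$ containing the parameters. Identify the standard basis of $E_s$ with the differentials $\partial\mathbf a_i^s(y)/\mathbf a_i^s(y)$. The product rule then gives $\phi_s(\lambda)=\lambda^\top\partial\mathbf u_s|_{\omega_j}$. Let $Y_j$ be the span of the entries of $\partial\mathbf y_j$.

**Lemma 8** *We have $\Lambda_j=\{\lambda:\lambda^\top\partial\mathbf y_j\in E\}$ and $G_j=Y_j\cap E$. For every set $J$ of columns,*
$$\operatorname{trdeg}\mathbb Q(\mathbf y_j:j\in J)=\sum_{j\in J}h_j+\dim\sum_{j\in J}G_j.\tag{2}$$
*Moreover, $Y_j\cap\sum_{j'\ne j}Y_{j'}\subseteq E$.*

**Proof** Let $\Theta_j$ be the span of the differentials of the $h_j$ coefficients of column $j$. For an outlier, the coefficients are its observed entries. By (F3), the sum $E\oplus\bigoplus_j\Theta_j$ is direct. For a source column,
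$$\partial\mathbf y_j=\sum_s\mathbf u_s|_{\omega_j}\,\partial\theta_{js}+\sum_s\theta_{js}\,\partial\mathbf u_s|_{\omega_j}.$$
Thus $Y_j\subseteq E\oplus\Theta_j$, which gives the last claim. The $\Theta_j$-component of $\lambda^\top\partial\mathbf y_j$ vanishes exactly when $\lambda\in\Lambda_j$, which gives the first two. By Lemma 2(i), $\sum_JY_j$ projects onto $\bigoplus_J\Theta_j$. The kernel is $\sum_JG_j$, so (F3) gives (2). ■

Specializing the coefficients $\theta_{js}$ cannot increase $\dim\sum_JG_j$. If the coefficient vector of column $j$ is set to the $s$-th unit vector, then $G_j$ becomes $V_{js}$. Applying (F2) to $\Gamma_j=\bigcup_sV_{js}$ gives, for every set $J$ of source columns,
$$\dim\sum_{j\in J}G_j\ \ge\ \min_{J'\subseteq J}\Big\{|J\setminus J'|+\sum_{s=1}^R\dim\sum_{j\in J':\,s\in S(j)}V_{js}\Big\}.\tag{3}$$

**Lemma 9** *Suppose that (1) holds and that each source $k$ is $w_k$-spread, where $w_k=c_k/\delta$ or $w_k>r_k$. Then the sampling is redundant.*

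**Proof** For $A\subseteq[R]$, let $w(A)$ be the sum of $w_k$ over the sources meeting $A$. We claim that $w(A)>|A|$ when $A\neq\emptyset$. Let $A'$ consist of the atoms of $A$ that belong to no source with $w_k>r_k$. If $A'\ne\emptyset$, then $w(A')>|A'|$ by (1). If $A'\ne A$, the sources with $w_k>r_k$ that meet $A$ have total weight greater than $|A\setminus A'|$. These two families of sources are disjoint, so the claim follows.

Let $\mathcal I=\bigcup_k\mathcal I_k$, and let $J'\subseteq\mathcal I$. Let $a_s$ be the codimension in $E_s$ of the inner sum in (3). If some $a_s$ is positive, spreadness gives
$$|\mathcal I\setminus J'|\ge\sum_kw_k\max_{s\in S_k}a_s=\sum_{\tau\ge1}w(\{s:a_s\ge\tau\})>\sum_sa_s.$$
By integrality, $|\mathcal I\setminus J'|-1\ge\sum_sa_s$ for every proper subset $J'$. Now apply (3) with $J=\mathcal I\setminus\{j\}$, for each $j\in\mathcal I$. ■

### 4.3. Unique Clustering and Completion

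**Theorem 10** *If the sampling is redundant and every source is regular, then the data are identifiable.*

**Proof** *Step 1: a minimal explanation is generic.* By (2), the data have transcendence degree $P$. Take any explanation and scale each factor of each atom to have an entry equal to one. The data lie in the field generated by its $\bar P$ parameters, so $\bar P\ge P$.

Suppose that $\bar P=P$. Then these parameters are algebraically independent, and we may rescale so that each factor has first entry one. Both lists of parameters are algebraic over the data. Hence both are transcendence bases of the field $\mathbb L$ that they jointly generate. Lemmas 2, 6 and 8 therefore apply to the second explanation, whose objects we mark with a bar.

*Step 2: the relations agree.* By redundancy, $G_j\subseteq Y_j\cap\sum_{j'\ne j}Y_{j'}$. This intersection depends only on the data, and it lies in $\bar E$ by Lemma 8. Thus $E\subseteq\bar E$, and so $\bar R\ge R$.

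Suppose that $\bar R=R$. Then $\bar E=E$, and Lemma 8 gives $\bar\Lambda_j=\Lambda_j$ for all $j$. The two explanations thus have the same outliers. For every other column, $|\bar S(j)|=|S(j)|$, and the two sets of atoms have the same span on $\omega_j$. For $t\in\bar S(j)$ and $s\in S(j)$, write
$$\bar{\mathbf u}_t|_{\omega_j}=\sum_{s'\in S(j)}p_{jts'}\mathbf u_{s'}|_{\omega_j},\qquad \mathbf u_s|_{\omega_j}=\sum_{t'\in\bar S(j)}q_{jst'}\bar{\mathbf u}_{t'}|_{\omega_j}.$$
Differentiate and multiply by $\lambda\in\Lambda_j$. The terms involving $\partial p$ and $\partial q$ vanish, leaving
$$\bar\phi_t(\lambda)=\sum_{s'\in S(j)}p_{jts'}\phi_{s'}(\lambda),\qquad \phi_s(\lambda)=\sum_{t'\in\bar S(j)}q_{jst'}\bar\phi_{t'}(\lambda).\tag{4}$$

*Step 3: matching the atoms.* Let $\Pi_{st}:\bar E_t\to E_s$ and $\Pi'_{ts}:E_s\to\bar E_t$ be the projections given by the two decompositions of $E$. By (4), the operator $\Pi_{st}\Pi'_{ts}$ acts on each $V_{js}$ as a scalar.

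For a source containing $s$, these spaces span $E_s$ by (R1), so the operator is diagonalizable. If it had two eigenvalues, then $E_s$ would be a direct sum of two nonzero subspaces with each $V_{js}$ inside one of them. This contradicts (R1). Hence $\Pi_{st}\Pi'_{ts}$ is a scalar.

Fix $t$. The operator $\sum_s\Pi'_{ts}\Pi_{st}$ is the identity of $\bar E_t$. Taking traces, we find $s$ for which $\Pi_{st}\Pi'_{ts}$ is a nonzero scalar. In particular, $\Pi'_{ts}$ is injective. Since $V_{js}\neq0$, (4) gives
$$s\in S(j)\quad\Longrightarrow\quad t\in\bar S(j)\ \text{ and }\ q_{jst}\ne0.\tag{5}$$

*Step 4: the matched atoms coincide.* Choose $k$ with $s\in S_k$. For $s'\in S_k$, put $\Xi=\Pi_{s't}\Pi'_{ts}$. Then
$$\Xi\,\phi_s(\lambda)=q_{jst}\,p_{jts'}\,\phi_{s'}(\lambda)\qquad(j\in\mathcal I_k,\ \lambda\in\Lambda_j).$$
So $V_{js}\subseteq\ker\Xi$ if $p_{jts'}=0$, and $V_{js'}\subseteq\operatorname{im}\Xi$ otherwise. If $\Xi$ had rank $\rho$ with $0<\rho<\delta$, we would get $c_k\le g(\delta-\rho)+g(\rho)$, contrary to (R1). Thus $\Xi$ is zero or invertible. In the first case $p_{jts'}$ vanishes for all $j\in\mathcal I_k$, and in the second it vanishes for none.

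The set $\{s':p_{jts'}\ne0\}$ is therefore the same for all $j\in\mathcal I_k$, and it contains $s$. By (R2) it equals $\{s\}$. Hence the entrywise ratio $\bar{\mathbf u}_t/\mathbf u_s$ is constant on each pattern of source $k$. This ratio has the form
$$(-1)^{\langle f',\chi(x)\rangle}e^{\langle f,\chi(x)\rangle},\qquad f'\in\mathbb F_2^\delta,\quad f\in\mathbb R^\delta.$$
Integer vectors that span modulo 2 also span over $\mathbb R$. So (R3) gives $f'=0$ and $f=0$, that is, $\bar{\mathbf u}_t=\mathbf u_s$.

The $R$ atoms $\bar{\mathbf u}_t$ are distinct, so they are exactly the true atoms. After relabeling, (5) gives $S(j)\subseteq\bar S(j)$, and these sets have the same size. ■

## 5. Clustering and Completion: Probabilistic Analysis

### 5.1. A Single Random Pattern

Let $A\subseteq\mathbb F^\delta$ be a subspace of dimension $\rho=\delta-a$ over any field $\mathbb F$. Call $Z\subseteq\mathcal X$ *flat* if $\chi$ is constant on $Z$ modulo $A$. Let $p$ be the largest density $|Z|/N$ of a flat set. Let $\pi$ be the probability that a uniform $l$-subset is flat, where $l\ge2$.

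**Lemma 11** *There are integers $0\le\rho_i\le n_i-1$ with sum $\rho$ such that*
$$\pi\le p\le\prod_i\frac{\rho_i+1}{n_i}\le e^{-a/n},\qquad \pi\le\Big(\frac{\rho_i+1}{n_i}\Big)^2+\frac1{n_i}\quad\text{for every }i.\tag{6}$$
*For $0<\beta\le1/2$, we also have*
$$1-\pi\ge(1-\beta)\min\{al/n,\beta\}.\tag{7}$$

**Proof** Let $p_v$ be the densities of the classes of $\chi$ modulo $A$. Then $\pi\le\sum_vp_v^l\le\sum_vp_v^2\le p$.

Write $\chi(x)=\sum_i\chi_i(x_i)$ with $\chi_i(1)=0$. Let $Q_i$ be the span of $A$ and the values of $\chi_1,\dots,\chi_i$. Put $b_i=\dim Q_i/Q_{i-1}$ and $\rho_i=n_i-1-b_i$, so that $\sum_ib_i=a$. Modulo $Q_{i-1}$, the function $\chi_i$ takes at least $b_i+1$ values. Its distribution therefore has largest mass at most $1-b_i/n_i$, and sum of squared masses at most $(1-b_i/n_i)^2+b_i/n_i^2$.

Given $x_{i+1},\dots,x_m$, the class of $\chi(x)$ determines $\chi_i(x_i)$ modulo $Q_{i-1}$. Revealing $x_m,\dots,x_1$ in turn gives the bound on $p$. Similarly, for two independent points to be in the same class, $\chi_i(x_i)-\chi_i(x_i')$ must take a value modulo $Q_{i-1}$ that is fixed by the later coordinates. The Cauchy–Schwarz inequality then gives the second bound in (6).

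For (7), put $z=\min\{al/n,\beta\}$ and $y=1-e^{-z/l}\le z/l$. Since $p\le1-y$ and $y\le1/2$, convexity gives
$$\pi\le(1-y)^l+y^l\le e^{-z}+z^2/4\le1-z+z^2.\qquad■$$

Now take $\mathbb F=\mathbb R$. Fix a source of rank $r$ and one of its atoms $s$, and write $V=V_s$. The subspace $A$ may depend on the atoms.

**Lemma 12** *For each $r$-set $\sigma$ there is a set $Z\supseteq\sigma$ such that, for all $\omega\supseteq\sigma$, we have $V(\omega)\subseteq A$ if and only if $\omega\subseteq Z$. If $\sigma$ is flat, so is $Z$. Otherwise $|Z|\le r+\rho$. Consequently, for a uniform $l$-set $\omega$ with $l>r$,*
$$\mu:=\Pr[V(\omega)\subseteq A]\le\pi+(1-\pi)\frac{\rho}{N-r}.\tag{8}$$

**Proof** For $x\notin\sigma$, let $\lambda_x\in\Lambda(\sigma\cup\{x\})$ be the unique relation with $\lambda_x(x)=1$. The relations with $x\in\omega\setminus\sigma$ form a basis of $\Lambda(\omega)$. So $Z=\sigma\cup\{x:\phi_s(\lambda_x)\in A\}$ has the first property.

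If $\sigma$ is flat and $x_0\in\sigma$, then $\phi_s(\lambda_x)\equiv\mathbf u_s(x)(\chi(x)-\chi(x_0))$ modulo $A$, so $Z$ is flat. If $\sigma$ is not flat, then $V(Z)\subseteq A$ but $D(Z)\not\subseteq A$. Lemma 6 then forces $|Z|-r=\dim V(Z)\le\rho$.

For (8), order $\omega$ at random and let $\sigma$ be its first $r$ points. If $V(\omega)\subseteq A$ and $\omega$ is not flat, then $\sigma$ is not flat, which has probability at most $1-\pi$. The next point must then be one of at most $\rho$ points. ■

### 5.2. A Single Source

Fix $d\ge3$ and $\gamma\in(0,1]$, and let $C=C(d,\gamma)$ be a sufficiently large constant. For $\epsilon\in(0,1)$, put $L=\log(nK/\epsilon)$.

**Assumption 1:** *We have $\min_in_i\ge C$, and for every $k$,*
$$r_k\le N-n^{1+\gamma},\qquad l_k\ge r_k+1,\qquad c_kl_k\ge(1+\gamma)nL,\qquad c_k\ge C\delta\,\frac{L}{\log n}.$$

**Lemma 13** *Let $\beta=\gamma/20$. Under Assumption 1, with probability at least $1-\epsilon/(2K)$, source $k$ is regular and $w_k$-spread, where*
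$$w_k=\min\{1,\beta^2l_k\}\,c_k/\delta.$$

**Proof** We bound $g$ in three ranges and then verify (R2). Drop the index $k$. Put $\alpha=c/\delta\ge C$ and $\eta=\delta/(N-r)\le mn^{-\gamma}$, and note that $c\ge CL$ and $w\ge\beta^2\alpha$. We choose $t_0=t_0(d,\gamma)\le1/e$ small and then $C$ large. Write $t=\rho/\delta$.

*Step 1: $g(\rho)<w\rho$ for $1\le\rho\le t_0\delta$.* If $\rho\ge n^{\gamma/d}$, the second bound of (6), used in a largest mode, gives $\pi\le4m^2t^2+mt\,n^{-\gamma/d}$. Otherwise the first bound gives $\pi\le(\rho+1)^m/N\le2^mn^{-1-\gamma/d}$. Since $t\ge1/(mn)\ge n^{-2}$, (8) yields
$$\mu\le C_1t^{1+\xi},\qquad \xi=\gamma/(2d),$$
where $C_1\ge1$ depends only on $d$.

Put $q=\lceil w\rho\rceil$. If $g(\rho)\ge q$, then some $q$ columns span at most $\rho$ dimensions, and $\rho$ of them already span the same space. By independence, this has probability at most
$$\binom cq\binom q\rho(C_1t^{1+\xi})^{q-\rho}\le\big(2eC_1\beta^{-2}t^\xi\big)^q\,t^{-2\rho}\le t^{\xi w\rho/4}\le\delta^{-\xi w/4}\le e^{-3L}.$$
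Here we took $2eC_1t_0^{\xi/2}\le\beta^2$ and $w\ge8/\xi$. We also used $(\rho/\delta)^\rho\le1/\delta$ for $1\le\rho\le\delta/e$.

*Step 2: $g(\rho)<\alpha\rho$ for $t_0\le t\le1-t_0$.* Some $i$ has $\rho_i\le t(n_i-1)$. So (6) and (8) give
$$\mu\le t^2+4/C+\eta\le t-t_0/4.$$
If $g(\rho)\ge tc$, then some $\rho$ columns span a space of dimension at most $\rho$ that contains the spaces of at least $tc-\rho\ge(t-t_0/8)c$ other columns. By Hoeffding's inequality and a union bound, this has probability at most $(e\alpha)^\delta e^{-t_0^2c/32}\le e^{-3L}$.

*Step 3: $c-g(\delta-a)>wa$ for $1\le a\le t_0\delta$.* Let $B_a$ be the event that this fails. Discard each column independently with probability $\beta$, and let $X$ be the codimension of the span of the retained spaces. On $B_a$, all but at most $wa$ of the spaces lie in a subspace of codimension $a$. The exceptions are all discarded with probability at least $\beta^{wa}$. Thus
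$$\Pr[B_a]\le\beta^{-wa}\Pr[X\ge a].\tag{9}$$

Reveal the columns one at a time. Put $b_0=\beta n/l$ and $\nu=(1-\beta)^3l/n$. By (7), (8) and $\eta\le\beta$, a current codimension $b$ decreases with probability at least $\nu\min\{b,b_0\}$.

Suppose first that $a\le b_0/2$. The nondecreasing function $\Phi(b)=\binom ba(1-a/b_0)^{-b}$ vanishes for $b<a$. For $b\ge a$, it is at least one and satisfies
$$\frac{\Phi(b-1)}{\Phi(b)}=\Big(1-\frac ab\Big)\Big(1-\frac a{b_0}\Big)\le1-\frac{a}{\min\{b,b_0\}}.$$
Each column therefore multiplies its expectation by at most $1-\nu a$. Hence
$$\Pr[X\ge a]\le\delta^a\exp(2a\delta/b_0-\nu ac).$$
With $M=cl/n\ge(1+\gamma)L$, we have
$$w\log(1/\beta)\le\beta M,\qquad 2\delta/b_0=2M/(\alpha\beta)\le\beta M,\qquad \nu c\ge(1-3\beta)M.$$
Since $(1-5\beta)(1+\gamma)\ge1+\gamma/2$, (9) gives
$$\Pr[B_a]\le\big(\delta e^{-(1-5\beta)M}\big)^a\le\big(mn^{-\gamma/2}\epsilon/K\big)^a.$$

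Suppose next that $a>b_0/2$. While the codimension is at least $a$, it decreases with probability at least $\beta/3$. Chernoff's bound gives
$$\Pr[X\ge a]\le\Pr[\operatorname{Bin}(c,\beta/3)\le\delta]\le e^{-\beta c/24}.$$
We have $wa\le t_0c$. Taking $t_0\log(1/\beta)\le\beta/48$, we get $\Pr[B_a]\le e^{-\beta c/48}\le e^{-3L}$.

The bounds for $a=1$ also bound the probability that (R3) fails. Indeed, (7) holds over $\mathbb F_2$, and a pattern enlarges the span of the differences exactly when it is not flat for that span.

*Step 4: condition (R2).* A fixed complex structured column $\mathbf z$ is mixed on a random pattern with probability at most $\eta$. To see this, note that the first $r$ points determine the only possible combination of atoms. By Lemma 2(ii), if two of its coefficients are nonzero, it agrees with $\mathbf z$ on at most $\delta$ further points.

Let $H_j$ be the linear space of vectors whose restriction to $\omega_j$ lies in the complex span of the atoms. Suppose that $\mathbf z$ is mixed on all patterns. Start with the Segre variety $Y$ and go through the columns in order. Whenever $Y\not\subseteq H_j$, replace $Y$ by a component of $Y\cap H_j$ containing $\mathbf z$. This happens on a set $J$ of at most $\delta$ columns, and the final $Y$ lies in every $H_j$.

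Given $J$ and its patterns, (F4) leaves at most $m^\delta$ possibilities for the final $Y$. In each of them fix a point $\mathbf z_Y$ outside all those closed sets $\{\mathbf z':\mathbf z'|_\omega\in\mathbb C\mathbf u_s|_\omega\}$ that do not contain $Y$. There are finitely many such sets, so this is possible. For the $Y$ obtained above, $\mathbf z_Y$ is mixed on all patterns. The patterns outside $J$ are independent of these choices. So (R2) fails with probability at most
$$2^cm^\delta\eta^{c-\delta}\le(4m\eta)^{c/2}\le e^{-3L}.$$

*Conclusion.* Since $w\le\alpha$, Steps 1–3 give $w$-spreadness. Steps 1 and 3 give (R1) when $\min\{\rho,\delta-\rho\}\le t_0\delta$, and Step 2 gives it otherwise. The total failure probability is at most $(\delta+2)e^{-3L}+3mn^{-\gamma/2}\epsilon/K\le\epsilon/(2K)$. ■

### 5.3. Conditions for Clustering and Completion

**Theorem 14** *Suppose that Assumption 1 holds, together with either*

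*(a) condition (1), or*

*(b) $c_k\ge Cr_k\lceil\delta L/(l_k-r_k)\rceil$ for every $k$.*

*Then the data are identifiable with probability at least $1-\epsilon$.*

**Proof** The conclusion of Lemma 13 holds for all sources with probability at least $1-\epsilon/2$. By Theorem 10, it remains to prove redundancy.

In case (a), either $w_k=c_k/\delta$ or $w_k=\beta^2l_kc_k/\delta\ge l_k>r_k$. So Lemma 9 applies.

In case (b), choose $2r_k$ disjoint groups of $\lceil2(d+1)\delta L/(l_k-r_k)\rceil$ columns in source $k$, and assign two groups to each $s\in S_k$. Reveal the points of a group's patterns one at a time. Let $A$ be the span of the spaces $V_s$ generated so far, and let $a\ge1$ be its codimension.

By Lemma 12 and (6), each point after the first $r_k$ of its pattern fails to enlarge $A$ with probability at most
$$\max\{\delta/(N-r_k),\ e^{-a/n}\}\le1-a/(2\delta).$$
Each such point therefore multiplies the expected codimension by at most $1-1/(2\delta)$. The group fails to span $E_s$ with probability at most $\delta e^{-(d+1)L}$. There are at most $2Kn^{d-1}$ groups, so all of them span with probability at least $1-\epsilon/2$.

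Specialize the coefficients in the groups assigned to $s$ to the $s$-th unit vector. Every $E_s$ is then spanned even after one column is deleted. This proves redundancy. ■

**Remark 15** Part (b) shows how additional entries can replace columns. In the range $l_k>6r_k$, $r_k\le n/6$ of Ashraphijuo and Wang (2020), it requires only $O(\delta L)$ columns per source, whatever the rank.

**Theorem 16** *Let $r_k<N-\delta$ for all $k$, and let the patterns be arbitrary. Suppose that some nonempty $A\subseteq[R]$ satisfies*
$$\sum_{k:\,S_k\cap A\ne\emptyset}c_k(l_k-r_k)\le\delta|A|.$$
*Then the data are not identifiable. If the inequality is strict, infinitely many families of tensor spaces fit the data, even when the labels and the sets $S_k$ are given.*

**Proof** Delete the atoms of $A$ and declare the columns that use them outliers. This does not increase the parameter count, and it decreases the number of atoms. The first claim follows.

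For the second claim, consider the map from the parameters of these atoms and columns to their observed entries. Its domain has larger dimension than its target, and its rank is constant near the generic true point. The real fiber through that point thus has positive dimension. Near the true point, the atoms and the data determine the coefficients, and by (F1) each space determines its atoms. So the fiber contains infinitely many families of spaces. ■

**Corollary 17** *Fix $d\ge3$ and $\gamma\in(0,1)$, and let $\min_in_i\to\infty$. Consider $K\le n^{O(1)}$ independent spaces of rank $r\le N-n^{1+\gamma}$, with $c$ columns per source, $r+1$ random entries per column and no outliers. If*
$$c\ \ge\ \max\Big\{r\delta+1,\ (1+\gamma)\frac{n\log(nK)}{r+1}\Big\},$$
*then, with probability $1-o(1)$, the data are identifiable. In particular, no other union of $K$ tensor spaces of rank at most $r$ fits the data, and each column fits only its own space.*

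*Conversely, identifiability fails if $c\le r\delta$. Infinitely many unions fit the data if $c<r\delta$, and with probability $1-o(1)$ if $c(r+1)\le(1-\gamma)n\log(nK)$.*

**Proof** Apply Theorem 14(a) with $\gamma/2$ in place of $\gamma$ and with $\epsilon=n^{-\gamma/4}$. Multiplying the two lower bounds on $c$ gives $(c/\delta)^2\ge(\log n)/(2m)$. Since $L/\log n$ is bounded, Assumption 1 holds. Any fitting union, with any assignment of the columns to spaces that fit them, is an explanation with $\bar P\le P$ and $\bar R\le R$. It is therefore the true one.

The claims for $c\le r\delta$ follow from Theorem 16. For the last claim, a source misses a given slice of a largest mode with probability
$$\prod_{i=0}^{r}\Big(1-\frac{N}{n(N-i)}\Big)^c\ge(nK)^{-1+\gamma-o(1)},$$
because $r\le n\log(nK)=o(N)$. These $nK$ events have pairwise nonpositive covariances. By Chebyshev's inequality, one of them occurs with probability $1-o(1)$. An atom of that source can then be rescaled freely on the missed slice. ■

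The number $r+1$ is also optimal: by Lemma 2(i), a column with $r$ entries fits every true space. We finish with the certificate announced in Remark 5.

**Theorem 18** *Suppose that Assumption 1 holds, the spaces are independent, and there are no outliers. Let $r_1=\min_kr_k$, and let $c_k\ge r_k\delta+1$ and $l_k\ge C$ for all $k$. Put $c^*=\max_kr_1c_k/r_k$. With probability at least $1-\epsilon$, every tensor space of rank at most $r_1$ that fits at least $c^*$ columns is a true space $\mathcal T_k$, and it fits exactly the columns of $\mathcal I_k$.*

**Proof** Take $C\ge\beta^{-2}$. By Lemma 13, we may assume that every source is regular and $(c_k/\delta)$-spread. Then $\dim\sum_{j\in J'}V_{js}\ge\delta|J'|/c_k$ for $J'\subseteq\mathcal I_k$, with strict inequality unless $J'$ is empty or all of $\mathcal I_k$.

Let the candidate space fit the set $J$, and put $J_k=J\cap\mathcal I_k$. Since $c_k>r_k\delta$, (3) gives
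$$\dim\sum_{j\in J_k}G_j\ge r_k\delta|J_k|/c_k,$$
again strictly unless $J_k$ is empty or all of $\mathcal I_k$. The data in $J$ have transcendence degree at most $r_1\delta+r_1|J|$. Different sources use different summands of $E$, so (2) yields
$$r_1\delta\ \ge\ \sum_k\dim\sum_{j\in J_k}G_j\ \ge\ \sum_k\frac{r_k\delta|J_k|}{c_k}\ \ge\ \frac{r_1\delta|J|}{c^*}\ \ge\ r_1\delta.$$
Equality holds throughout. Hence $J$ is a union of whole sources whose ranks sum to $r_1$, so it is a single source of rank $r_1$. Lemma 9 and Theorem 10, applied to that source alone, identify the candidate with its space. ■

If $c_k=r_k\delta+1$ for all $k$, then $c^*=r_1\delta+1$. If all sources have the same size $c$, then $c^*=c$. In both cases the sources can be certified and removed one at a time, in order of rank.

## 6. Conclusions

With $r_k+1$ random entries per column, and under Assumption 1, condition (1) is the exact threshold for identifying a union of tensor spaces. Knowing the labels would relax each of its inequalities by at most one column. For independent spaces of equal rank, the coverage requirement $n\log(nK)$ is also sharp to first order.

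Several questions remain. For independent spaces with $1<l_k-r_k\le\min\{r_k,\delta\}$, Theorems 14(b) and 16 differ by a factor $O(L)$, and the gap can be larger for denser columns. The constant $C$ has not been evaluated, and the assumption $c_k\ge C\delta L/\log n$ excludes very small sources whose atoms are shared with large ones. Efficient algorithms and stability under noise are not addressed here.
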